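\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\ce}{\mathrm{CE}}
\newcommand{\bs}{\mathrm{BS}}
\newcommand{\ex}{\mathrm{EX}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Price of Not Hedging:\\ Deterministic Calibration under Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
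\maketitle

\begin{abstract}
Deterministic forecasters can be calibrated on i.i.d.\ data but not on adversarial data. We determine what happens in between, when the data distribution moves adaptively by at most $v$ per round in total variation. For binary outcomes, the best long-run calibration error of a deterministic forecaster is exactly $v/2$. For $K$ classes it is $\min\{\sqrt K\,v,\ v^{3/4}\}$, up to a factor polylogarithmic in $K/v$. For small $v$, both are far below the error of estimating the drifting distribution. These laws come from an exact formula: for every class of processes on a finite alphabet that is closed under conditioning on the past, the best long-run error is the largest value of a betting game with $K$ actions. Finally, we give a deterministic binary post-hoc method that does not know $v$. On top of a fixed or slowly changing expert, it has expected calibration error $O(v+T^{-1/3})$ and expected excess Brier score $O(vT^{-1/3}+T^{-2/3})$ after $T$ rounds. Hence, for such experts, the optimal rates of randomized recalibration need no randomization when $v=O(T^{-1/3})$, and this threshold cannot be improved.
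\end{abstract}

\section{Introduction}
\label{sec:intro}
A forecaster who issues probabilities $p_1,p_2,\ldots$ for outcomes $y_1,y_2,\ldots$ is calibrated if, on the rounds where it says $p$, the outcomes average to about $p$. On i.i.d.\ data, forecasting a rounded empirical frequency achieves this. On arbitrary data, no deterministic forecaster does \citep{oakes,dawid}. The classical remedy is to \emph{hedge}, that is, to draw the forecast at random from nearby values \citep{fv98,foster99}.

Deployed models usually face neither extreme: their data drifts. \citet{gr23} studied post-hoc calibration in this setting. They ran an online version of Platt scaling (OPS) and corrected its output by one of two forms of calibeating \citep{fh23,ke17}. The first, \emph{tracking}, deterministically reports the past average outcome in the current bin. The second hedges inside each bin. Only hedging came with a calibration guarantee, yet tracking was better calibrated in their experiments. One would also prefer that a reported risk not depend on a coin toss. We therefore ask:
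\begin{center}
(Q1) How well can a forecaster be calibrated under drift without hedging?
\end{center}
The obvious approach is to estimate the current distribution and forecast the estimate. With $K$ classes and drift $v\le 1/K$ per round, the minimax estimation error is of order $(Kv)^{1/3}$ \citep{mu23}. We show that calibration is much cheaper than estimation.

Calibration alone can be reached while discarding what a base model knows, so there is a second question:
\begin{center}
(Q2) Can this be done post-hoc, retaining the accuracy of an expert\\ at the rates available to randomized methods?
\end{center}

Earlier positive results on deterministic online calibration mostly relax the goal. They smooth the calibration error \citep{kf04,fh21}, replace it by a distance to calibration \citep{acrs25}, or allow two forecasts per round \citep{gr22}. Closer in spirit, \citet{msa07} study a particular low-memory forecaster against restricted opponents. \citet{llr26} give calibration rates that adapt to the total deviation of the outcome means from a constant, a quantity that is linear in $T$ even for a slow steady trend. \citet{nr26} remove randomization from multicalibration in the i.i.d.\ batch setting. We keep the standard calibration error and ask for its minimax value over deterministic forecasters. To our knowledge, this value under drift was not previously known.

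\subsection{Setup and results}
\label{sec:setup}
Covariates lie in a finite set $\Xcal$, such as the possible scores of a base model. None of our error bounds depends on $|\Xcal|$. Outcomes are vertices $e_1,\ldots,e_K$ of the probability simplex $\Delta$, with $K\ge2$. A \emph{source} specifies, for each history $(x_s,y_s)_{s<t}$, the law $P_t$ of $(x_t,y_t)$. We write $\mu_t\in\Delta$ for the outcome marginal of $P_t$. A \emph{deterministic forecaster} maps the history and $x_t$ to $p_t\in\Delta$. It never sees $P_t$. Its calibration error is
\begin{equation}
\ce:=\frac1T\sum_{p}\frac12\Big\|\sum_{t\le T:\,p_t=p}(y_t-p)\Big\|_1 .
\label{eq:ce}
\end{equation}
For $K=2$ we use scalars $y_t\in\{0,1\}$ and $p_t,\mu_t\in[0,1]$. Then \eqref{eq:ce} is the usual $\frac1T\sum_p|\sum_{t:p_t=p}(y_t-p)|$, which upper bounds every binned calibration error.

For a nonempty class $\Pcal$ of sources, define
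\[
\kappa_T(\Pcal):=\inf_{\text{deterministic forecasters}}\ \sup_{\text{sources in }\Pcal}\E[\ce],
\qquad \kappa(\Pcal):=\lim_{T\to\infty}\kappa_T(\Pcal).
\]
The forecaster may depend on $T$ and $\Pcal$. Call $\Pcal$ \emph{hereditary} if the continuation of any of its sources, after any history of positive probability, is again in $\Pcal$. The main example is the drift class
\[
\Dcal_v:=\{\text{sources with }\tv(P_t,P_{t+1})\le v\text{ almost surely, for all }t\},\qquad v\in[0,1].
\]
The drift may react to past data, and hence to the forecaster. The class $\Dcal_0$ consists of the i.i.d.\ sources, and $\Dcal_1$ contains all sources.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setting & Best deterministic error & Theorem\\
\midrule
Any hereditary class, $T\to\infty$ & largest value of a $K$-action game & \ref{thm:formula}\\
Drift $v$, two classes, $T\to\infty$ & exactly $v/2$ & \ref{thm:binary}\\
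Drift $v$, $K$ classes, $T\to\infty$ & $\widetilde\Theta(\min\{\sqrt K\,v,\ v^{3/4}\})$ & \ref{thm:multi}\\
Drift $v$, two classes, fixed expert, finite $T$ & $\Theta(v+T^{-1/3})$ & \ref{thm:upper}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Summary of results. The notation $\widetilde\Theta$ hides a power of $\log(2K/v)$. In the last row, the error is $\ce$ plus $T^{1/3}$ times the positive part of the excess Brier score.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our results. Section~\ref{sec:formula} gives the general formula, Section~\ref{sec:drift} answers (Q1), and Section~\ref{sec:posthoc} answers (Q2). All proofs are in Appendix~\ref{app:proofs}. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\subsection{Two illustrative examples}
\textbf{Tracking can fail under very slow drift.} Let the base model be constant and let $\mu_t=t/T$, so that $v=1/T$. Tracking forecasts about $t/(2T)$. Its average forecast tends to $1/4$ and the average outcome tends to $1/2$, so its calibration error is at least $1/4-o(1)$. A different deterministic method is needed.

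\textbf{Alternation can replace a fair coin.} Suppose a hedging forecaster wants to split its forecasts evenly between two neighboring values. The coin ensures that both values receive similar outcomes. If the forecaster alternates instead, the expected outcome totals differ by $|\E\sum_t(-1)^t\mu_t|\le vT/2+1$. This holds even when $\mu_t$ moves too fast to be estimated to accuracy $v$. The general problem has uneven splits, neighbors that change over time, covariates, and more than two classes. The last of these changes the answer.

\section{Deterministic calibration is a betting game}
\label{sec:formula}
Let $\Ucal=[-\frac12,\frac12]^K$. Given odds $c\in\Delta$ and stakes $u_1,\ldots,u_K\in\Ucal$, define $K$ \emph{bets} with losses
\[
\ell_i(y):=\ip{u_i}{y-c}\in[-1,1].
\]
We call $M=(c;u_1,\ldots,u_K)$ a \emph{menu} if some mixture of the bets never loses:
\begin{equation}
\text{there is }\theta\in\Delta\text{ such that }\sum_i\theta_i\ell_i(y)\le0\text{ for all }y\in\Delta.
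\label{eq:menu}
\end{equation}
In each round a player sees the history and $x_t$, picks a bet $i_t$, and loses $\ell_{i_t}(y_t)$. The menu stays fixed. A player who can sample from $\theta$ loses nothing in expectation. For a player who cannot, set
\[
G_n(M):=\min_{\text{deterministic players}}\ \sup_{\text{sources in }\Pcal}\E\sum_{t=1}^n\ell_{i_t}(y_t),
\qquad \val(M):=\inf_n\frac{G_n(M)}n .
\]

\begin{theorem}
\label{thm:formula}
For every hereditary class $\Pcal$, the limit $\kappa(\Pcal)$ exists and
\[
\kappa(\Pcal)=\max_{\text{menus }M}\val(M).
\]
Moreover, $\kappa_T(\Pcal)\ge\kappa(\Pcal)$ for every $T$.
\end{theorem}

The left side involves a continuum of forecasts and an error that is not additive over time. Each game on the right has $K$ actions and an additive loss. For $K=2$, it suffices to consider the two bets $\alpha(y-c)$ and $-\beta(y-c)$ with $\alpha,\beta\in[0,1]$. The Oakes--Dawid counterexample is the menu $c=\frac12$, $\alpha=\beta=1$. The theorem says that shifted and reweighted copies of this example are the only obstructions.

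The upper bound uses two familiar tools: approachability through online linear optimization \citep{blackwell,abh11,perchet}, and the outgoing fixed point of \citet{fh21}. The new observation is that every local hedging problem these tools can produce is itself a calibration test, so nothing is lost in the reduction. One consequence is that calibration needs randomization exactly when external regret does.

\begin{corollary}
\label{cor:regret}
Let $\Pcal$ be hereditary. Then $\kappa(\Pcal)=0$ if and only if, for every loss matrix with $K$ actions and $K$ outcomes, deterministic play can guarantee expected regret at most $o(T)$ to the best fixed action, uniformly over $\Pcal$.
\end{corollary}

\section{The price of not hedging under drift}
\label{sec:drift}
\subsection{Two classes}
\begin{theorem}
\label{thm:binary}
For $K=2$ and every $v\in[0,1]$, we have $\kappa(\Dcal_v)=v/2$.
\end{theorem}

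Thus the error moves linearly from $0$ for i.i.d.\ data to the Oakes--Dawid value $1/2$. The optimal player interleaves its two bets so that the running sum of the stakes stays small. This is first-order sigma-delta quantization \citep{dd03}. The lower bound only uses whether $p_t\ge\frac12$. It therefore also holds for any binned calibration error with a bin edge at $\frac12$, including the ten-bin error reported by \citet{gr23}.

\subsection{Many classes}
\begin{theorem}
\label{thm:multi}
For every $K\ge2$ and $v\in(0,1]$, with $\Lambda=\log(2K/v)$,
\[
\frac1{64}\min\{\sqrt K\,v,\ v^{3/4}\}\ \le\ \kappa(\Dcal_v)\ \le\ O(\Lambda^{3/2})\cdot\min\{\sqrt K\,v,\ v^{3/4}\}.
\]
\end{theorem}

The error grows like $\sqrt K$ until $K\approx v^{-1/2}$, and afterwards at most polylogarithmically in $K$. For instance, it tends to zero when $K\to\infty$ and $v=K^{-0.01}$. In that regime the distribution cannot be estimated with vanishing error.

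The exponent $3/4$ arises because the outcomes are themselves a supply of randomness. If they are noisy, a deterministic player can hash recent outcomes to choose its next bets, and a slowly drifting source cannot react in time. To foresee the next $n$ bets, the source must therefore keep all but about $1/n$ of its mass on one class. In $n$ rounds it can move mass $vn$, so it can usefully look ahead $n\approx v^{-1/2}$ rounds. Against $n$ well-balanced bets, each unit of moved mass earns about $1/\sqrt n$ per round. The product is $vn/\sqrt n=v^{3/4}$.

Theorems~\ref{thm:formula}, \ref{thm:binary} and \ref{thm:multi} concern the limit $T\to\infty$. Their forecaster uses a grid whose size is exponential in $K$, and we make no claim about its efficiency. The next section gives an explicit finite-time method for $K=2$.

\section{Calibeating via balancing}
\label{sec:posthoc}
Let $K=2$. An \emph{expert} supplies a map $q_t:\Xcal\to[0,1]$, determined by the history, before each round. Write $\bs(p)=\frac1T\sum_t(y_t-p_t)^2$ for the Brier score, and $\bs(q)$ for that of the forecasts $q_t(x_t)$. We want to control both $\ce$ and the excess
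\[
\ex:=\big(\bs(p)-\bs(q)\big)_+ .
\]
In this section the source is arbitrary. The bounds depend on its average drift and on the path length of the expert:
\[
\bar v:=\frac1T\,\E\sum_{t<T}\tv(P_t,P_{t+1}),\qquad
L:=\E\sum_{t<T}\max_x|q_{t+1}(x)-q_t(x)| .
\]
This covers covariate, label and regression-function drift, as well as abrupt shifts.

\subsection{The balancing forecaster}
Let $N=\lceil T^{1/3}\rceil$, $\epsilon=1/N$ and $D=\{0,\epsilon,\ldots,1\}$. Let $\clip_b$ denote projection onto $[-b,b]$. The method keeps a weight $g(p)$ that records the bias at each $p\in D$, and a number $R$ that records its lead over the expert. The pull towards the expert weakens as the lead grows, according to
\begin{equation}
\rho(R):=\min\big\{1,\ \epsilon\sqrt{1+R_+}\big\},\qquad w(R):=\frac1{\rho(R)}-1\in[0,N-1].
\label{eq:w}
\end{equation}
Each $x\in\Xcal$ also has a pointer $c(x)\in D\setminus\{1\}$ and an accumulator $U(x)$.

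\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{The balancing forecaster.} Initialize $g$, $R$, $c$ and $U$ to zero. In round $t$:
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item Define $F_t(x,p)=g(p)+w(R)\,(q_t(x)-p)$ for $p\in D$.
\item For \emph{every} $x\in\Xcal$:
\begin{enumerate}[itemsep=1pt,topsep=1pt]
\item While $F_t(x,c(x))<-\epsilon$, decrease $c(x)$ by $\epsilon$.\\
Then, while $F_t(x,c(x)+\epsilon)>\epsilon$, increase $c(x)$ by $\epsilon$.
\item If $U(x)\le0$, set $\pi_t(x)=c(x)$ and add $\max\{F_t(x,\pi_t(x)),0\}$ to $U(x)$.\\
Otherwise, set $\pi_t(x)=c(x)+\epsilon$ and add $\min\{F_t(x,\pi_t(x)),0\}$ to $U(x)$.
\end{enumerate}
\item Observe $x_t$, forecast $p_t=\pi_t(x_t)$, and observe $y_t$.
\item Set $g(p_t)\gets\clip_1\big(g(p_t)+\epsilon(y_t-p_t)\big)$ and $R\gets R-(q_t(x_t)-p_t)(y_t-p_t)$.
\end{enumerate}}}
\end{center}

Hedging algorithms randomize across a sign change of a function like $F_t$ \citep{foster99}. Weighting a calibration objective against a loss objective follows \citet{oks24} and \citet{hty26}. Three further ingredients let us remove the coin. Accumulators advance for all $x$, observed or not, so the choice for each $x$ is balanced in calendar time. The slack $\epsilon$ in step 2(a) limits how far the pointers travel. The schedule \eqref{eq:w} changes slowly enough not to disturb them.

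\subsection{Calibration and Brier-score guarantees}
\begin{theorem}
\label{thm:upper}
For every source and every expert, the balancing forecaster satisfies
\begin{align*}
\E[\ce]&\le 12\,\bar v+O\big(T^{-1/3}+LT^{-2/3}\big),\\
\E[\ex]&\le O\big(\bar v\,T^{-1/3}+T^{-2/3}+L/T\big).
\end{align*}
In addition, $\ex=O(T^{-1/3})$ on every data sequence.
\end{theorem}

The method uses neither $\bar v$ nor $L$. When $L=O(T^{1/3})$, the terms involving $L$ can be dropped, and the expected amortized cost is $O(|\Xcal|)$ operations per round. Three natural experts meet this condition.
\begin{itemize}[itemsep=2pt]
\item \emph{A fixed base model} has $L=0$.
\item \emph{Tracking on $J$ fixed bins} has $L\le J(1+\log T)$, because the $k$th visit to a bin moves its average by at most $1/k$. Its Brier score exceeds the refinement score (the Brier score of the hindsight bin averages) by at most $J(1+\log T)/T$ \citep[Theorem 3]{fh23}. So if $J(1+\log T)=O(T^{1/3})$, both bounds on $\ex$ also hold relative to the refinement score. That is, balancing calibeats the binned base model.
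\item \emph{OPS} qualifies if scores lie in $[0.01,0.99]$, the step parameter is a fixed constant, and Online Newton Step starts from $A_0=(T^{1/3}\log T)I$. Each parameter update then has length $O(\|\nabla_t\|_{A_t^{-1}}/\sqrt{T^{1/3}\log T})$. Since $\sum_t\|\nabla_t\|^2_{A_t^{-1}}=O(\log T)$ \citep{hak07}, Cauchy--Schwarz gives $L=O(T^{1/3})$.
\end{itemize}

\begin{theorem}
\label{thm:lower}
Let $v\in[0,1]$ and $|\Xcal|\ge\lceil T^{1/3}\rceil$. There is a fixed expert such that every deterministic forecaster has, on some source in $\Dcal_v$,
\[
\E[\ce]+T^{1/3}\,\E[\ex]=\Omega\big(v+T^{-1/3}\big).
\]
\end{theorem}

Balancing is therefore minimax optimal for this criterion, up to a constant, for all $v$ at once. The hedged method of \citet{gr23} has calibration error $O(T^{-1/4})$. \citet{hty26} obtained calibration error $O(T^{-1/3})$ with excess Brier score $O(T^{-2/3})$, and proved this pair optimal. Their method is randomized and allows arbitrary data and experts. For slowly changing experts, balancing attains the same pair deterministically whenever $\bar v=O(T^{-1/3})$. This permits the distribution to be replaced entirely about $T^{2/3}$ times. By Theorems~\ref{thm:formula} and \ref{thm:binary}, no deterministic method tolerates a larger order of drift.

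The term $T^{-1/3}$ in Theorem~\ref{thm:lower} comes from an i.i.d.\ version of the instance of \citet{hty26}, which builds on \citet{clnr26}. Our proof of that term uses the Brier requirement. For calibration alone, randomized forecasters are known to be faster \citep{noarov26}.

\section{Summary}
For hereditary classes, the long-run cost of not hedging is the value of the worst betting menu. Under drift $v$ it is $v/2$ for two classes, and $\min\{\sqrt K\,v,v^{3/4}\}$ up to logarithms for $K$ classes. In binary post-hoc calibration of a slowly changing expert, balancing is deterministic like tracking, and it matches the optimal recalibration rates of hedging up to a sharp level of drift.

Three questions remain. The first is the correct logarithmic factor in Theorem~\ref{thm:multi}. The second is whether an efficient finite-time forecaster attains that law. The third is whether the dependence on $L$ in Theorem~\ref{thm:upper} is necessary.

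\appendix
\section{Proofs}
\label{app:proofs}
We use the standard guarantee of projected gradient ascent \citep{zinkevich}. If $g_1=0$ and $g_{j+1}$ is the Euclidean projection of $g_j+\eta s_j$ onto a closed convex set containing $0$, then for every $g$ in that set,
\begin{equation}
\sum_j\ip{g-g_j}{s_j}\le\frac{\|g\|_2^2}{2\eta}+\frac\eta2\sum_j\|s_j\|_2^2 .
\label{eq:oga}
\end{equation}
We also use that $\max_{u\in\Ucal}\ip us=\frac12\|s\|_1$. In particular, $|\ip u{p-p'}|\le\tv(p,p')$ for $u\in\Ucal$ and $p,p'\in\Delta$.

\subsection{The betting formula}
\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Since $\Pcal$ is hereditary, concatenating strategies gives $G_{n+n'}\le G_n+G_{n'}$. By Fekete's lemma, $G_n(M)/n\to\val(M)$. The set of menus is compact. The losses are Lipschitz in $M$, so the functions $G_n/n$ share a Lipschitz constant. The convergence is therefore uniform, $\val$ is continuous, and $\val^*:=\max_M\val(M)$ is attained.

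\textbf{Lower bound.} Fix a menu and a deterministic forecaster. By \eqref{eq:menu}, each $p\in\Delta$ has a bet $i(p)$ with $\ell_{i(p)}(p)\le0$. Consider the player who picks $i(p_t)$. On every data sequence,
\[
\sum_t\ell_{i(p_t)}(y_t)\le\sum_t\big(\ell_{i(p_t)}(y_t)-\ell_{i(p_t)}(p_t)\big)
=\sum_p\Big\langle u_{i(p)},\sum_{t:p_t=p}(y_t-p)\Big\rangle\le T\cdot\ce .
\]
Hence $\kappa_T(\Pcal)\ge G_T(M)/T\ge\val(M)$ for all $T$ and $M$.

\textbf{Upper bound.} Fix $\delta>0$. Choose $n$ with $G_n(M)\le n(\val^*+\delta)$ for all menus. Triangulate $\Delta$ into simplices of total-variation diameter at most $\delta$, and let $D$ be the vertex set. The forecaster works in blocks of $n$ rounds and forecasts points of $D$. For block $j$ and $d\in D$, let $s_j(d)$ be the sum of $y_t-d$ over the rounds of the block with $p_t=d$. Run projected gradient ascent on $\Ucal^D$ with these vectors, giving iterates $g_j$.

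At the start of block $j$, extend $g_j$ affinely on each simplex to a continuous map $\bar g:\Delta\to\Ucal$. By Brouwer's theorem, some $c\in\Delta$ equals the projection of $c+\bar g(c)$ onto $\Delta$. This means that
\[
\ip{\bar g(c)}{y-c}\le0\quad\text{for all }y\in\Delta .
\]
Let $d_1,\ldots,d_K$ be the vertices of a simplex containing $c$. Then $(c;g_j(d_1),\ldots,g_j(d_K))$ is a menu, with $\theta$ the barycentric coordinates of $c$. During the block, run an optimal $n$-round player for this menu and forecast $d_i$ whenever it picks bet $i$.

We have $\ip{g_j(d_i)}{y-d_i}\le\ell_i(y)+\delta$. Given the history before the block, the continuation of the source is in $\Pcal$. Thus $\E\ip{g_j}{s_j}\le n(\val^*+2\delta)$. The unnormalized calibration error of the complete blocks is $\max_{g\in\Ucal^D}\sum_j\ip g{s_j}$, and an incomplete last block adds at most $n$. Applying \eqref{eq:oga} with $\eta=T^{-1/2}$ gives
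\[
\E[\ce]\le\val^*+2\delta+C(n,K,|D|)/\sqrt T
\]
uniformly over $\Pcal$. Let $T\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
By \eqref{eq:menu}, the best fixed bet of a menu has nonpositive total loss on every sequence. Sublinear regret thus gives $\val(M)\le0$ for all $M$, and so $\kappa(\Pcal)=0$. The converse is the argument of \citet{fv97}. Scale the loss vectors $a_1,\ldots,a_K$ of the actions to lie in $[0,\frac12]^K$, and play a best response $i(p_t)$ to the forecast. The regret to action $i$ is at most $\sum_t\ip{a_{i(p_t)}-a_i}{y_t-p_t}\le T\cdot\ce$.
\end{proof}

\subsection{The drift laws}
By Theorem~\ref{thm:formula}, it suffices to bound the values of menus. The players constructed below ignore covariates, and the sources constructed below have a constant covariate. In both cases $i_t$ is determined by the history, so $\E\,\ell_{i_t}(y_t)=\E\,\ell_{i_t}(\mu_t)$. Every source in $\Dcal_v$ has $\tv(\mu_t,\mu_{t+1})\le v$.

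\begin{proof}[Proof of Theorem~\ref{thm:binary}]
In scalar notation a bet has loss $s(y-c)$, with stake $s\in[-1,1]$.

For the lower bound, take $c=\frac12$ and stakes $\pm1$. When the player is about to use stake $s_t$, let $\mu_t=\frac12+s_tv/2$. This source is in $\Dcal_v$, and the expected loss is $v/2$ in every round.

For the upper bound, suppose first that both stakes have the same strict sign. Then \eqref{eq:menu} forces both losses to be nonpositive. Otherwise the stakes are $\alpha$ and $-\beta$ with $\alpha,\beta\in[0,1]$, and we may assume $\sigma:=\alpha+\beta>0$. For $\xi\in[0,1)$ put
\[
U_t=\sigma\big(\operatorname{frac}(\xi+t\alpha/\sigma)-\tfrac12\big)\in[-1,1].
\]
Then $U_t-U_{t-1}\in\{\alpha,-\beta\}$, and we use this stake in round $t$. For uniform $\xi$ we have $\E|U_t|=\sigma/4\le\frac12$. So for each $n$, some fixed $\xi$ has $\sum_{t=1}^n|U_t|\le n/2$. Summation by parts gives
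\[
\sum_{t=1}^n(U_t-U_{t-1})(\mu_t-c)\le2+\sum_{t=1}^{n-1}U_t(\mu_t-\mu_{t+1})\le2+\frac{nv}2 .
\]
Hence $\val(M)\le v/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, lower bound]
Using only two classes gives $\kappa(\Dcal_v)\ge v/2$ as above. This suffices if $K<4$ or $v>\frac14$. Otherwise, let $n$ be the largest power of two with $4n\le K$ and $vn^2\le\frac14$. Then $n\ge\frac18\min\{K,v^{-1/2}\}$.

\textbf{The menu.} Let $H$ be the Sylvester--Hadamard matrix of order $h=2n$, whose first column is all ones. Name $2h-1$ of the classes $0$ and $(j,\pm)$ for $2\le j\le h$. Let $c=e_0$. For $i\le h$, let $u_i$ equal $\pm H_{ij}/2$ at class $(j,\pm)$ and zero elsewhere. Since $\sum_{i\le h}u_i=0$, this is a menu after padding with repeated bets.

Let $z\in\{\pm1\}^h$ have exactly $n$ positive entries, and put $b=H^\top z/h$. Then $Hb=z$, $b_1=0$ and $\|b\|_1\le\sqrt h\,\|b\|_2=\sqrt h$. Let $\nu_z$ put mass $|b_j|/\sqrt h$ on class $(j,\operatorname{sign}b_j)$, and its remaining mass on class $0$. Then
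\[
\ell_i(\nu_z)=\frac{z_i}{2\sqrt h}\quad\text{and}\quad\ell_i(e_0)=0\qquad\text{for all }i\le h .
\]

\textbf{The source.} Fix a deterministic player and divide time into windows of $n$ rounds. At the start of a window, compute the bets that the player would use if all outcomes in the window were class $0$. There are at most $n$ of them, so we can choose $z$ as above with $z_i=1$ on all of them. In round $s$ of the window use the law
\[
(1-a_s)e_0+a_s\nu_z,\qquad a_s=v\min\{s,\,n+1-s\}.
\]
Consecutive laws are within $v$ in total variation. This includes window boundaries, because $a_1=a_n=v$. Also $vn^2/4\le\sum_sa_s\le vn^2\le\frac14$.

So in each round, with probability at least $\frac34$, all earlier outcomes of the window are class $0$, and the player picks a bet with $z_i=1$. Its expected loss in round $s$ is at least $(\frac34-\frac14)a_s/(2\sqrt h)$. Averaging over the window,
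\[
\val(M)\ge\frac1n\cdot\frac{vn^2/4}{4\sqrt{2n}}=\frac{v\sqrt n}{16\sqrt2}\ge\frac1{64}\min\{\sqrt K\,v,\ v^{3/4}\}.\qedhere
\]
\end{proof}

The upper bound of Theorem~\ref{thm:multi} is the combination of Lemmas~\ref{lem:schedule} and \ref{lem:threequarters} below. Both use the following consequence of summation by parts. Suppose $z_1,\ldots,z_m\in\Real^K$ have partial sums $Z_s$ with $\|Z_s\|_\infty\le B$, and $\nu_1,\ldots,\nu_m\in\Delta$ satisfy $\tv(\nu_s,\nu_{s+1})\le\tau$. Then
\begin{equation}
\sum_{s=1}^m\ip{z_s}{\nu_s}=\ip{Z_m}{\nu_m}+\sum_{s<m}\ip{Z_s}{\nu_s-\nu_{s+1}}\le\ip{Z_m}{\nu_m}+2B\tau m .
\label{eq:abel}
\end{equation}

\begin{lemma}[A fixed schedule]
\label{lem:schedule}
Over $\Dcal_v$, every menu has value $O(\sqrt{K\Lambda}\,v)$.
\end{lemma}
\begin{proof}
Let $z_i\in[-2,2]^K$ list the values of $\ell_i-\sum_j\theta_j\ell_j$ at the vertices of $\Delta$. Then $\sum_i\theta_iz_i=0$, and $\ell_i(\mu)\le\ip{z_i}\mu$ by \eqref{eq:menu}. Let $n=\lceil1/v\rceil$.

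Schedule each bet with $\theta_i>0$ at the real times $(k+\xi_i)/\theta_i$ for $k=0,1,\ldots$, where the $\xi_i$ are independent and uniform on $(0,1)$. Let $N_i(s)$ count its appearances up to time $s$. For fixed $s$, the variables $N_i(s)-s\theta_i$ are independent, centered and bounded by $1$. By Hoeffding's inequality and a union bound, some choice of $\xi$ satisfies
\[
\Big\|\sum_iN_i(s)z_i\Big\|_\infty\le B_0,\qquad\Big|\sum_iN_i(s)-s\Big|\le B_0
\]
for all integers $0\le s\le n+K$, with $B_0=O(\sqrt{K\Lambda})$.

At least $n$ bets are scheduled by time $n+K$, and at most $2B_0+1$ fall between consecutive integers. So the first $n$ bets, in order, have partial sums of $z_i$ bounded by $B=5B_0+2$. By \eqref{eq:abel}, playing them loses at most $B+2Bvn\le3Bvn$ in expectation.
\end{proof}

The next lemma turns noisy outcomes into nearly uniform bits. The idea of such extraction goes back to \citet{vn51}, and the proof is a standard Fourier argument.

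\begin{lemma}[Hashing outcomes]
\label{lem:hash}
If $m\ge8(r+2\log K)$, there are maps $\phi_1,\ldots,\phi_m$ from the $K$ classes to $\mathbb F_2^r$ with the following property. For every $\mu\in\Delta$ and i.i.d.\ $y_1,\ldots,y_m\sim\mu$, the law of $\Phi=\sum_s\phi_s(y_s)$ is within total variation $2^{r/2}\exp(-m(1-\|\mu\|_\infty)/4)$ of uniform.
\end{lemma}
\begin{proof}
Choose all values $\phi_s(y)$ independently and uniformly. Fix a nonzero $\chi\in\mathbb F_2^r$ and classes $y\ne y'$. Except with probability $e^{-m/8}$, we have $\chi\cdot\phi_s(y)\ne\chi\cdot\phi_s(y')$ for at least $m/4$ indices $s$. Since $2^rK^2e^{-m/8}<1$, some choice of maps has this property for all $\chi,y,y'$.

Now let $y,y'$ be independent draws from $\mu$, so that $\Pr(y\ne y')\ge1-\|\mu\|_\infty$. For $\chi\ne0$,
\[
\big(\E(-1)^{\chi\cdot\Phi}\big)^2=\prod_{s=1}^m\Big(1-2\Pr\big(\chi\cdot\phi_s(y)\ne\chi\cdot\phi_s(y')\big)\Big)\le\exp\Big(-\frac m2\Pr(y\ne y')\Big),
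\]
where each factor is nonnegative because it is a square. Parseval's identity and Cauchy--Schwarz give the claim.
\end{proof}

\begin{lemma}[An adaptive schedule]
\label{lem:threequarters}
Over $\Dcal_v$, every menu has value $O(\Lambda^{3/2}v^{3/4})$.
\end{lemma}
\begin{proof}
Let $n$ be the power of two in $[v^{-1/2},2v^{-1/2})$, so that $vn\le4/n$. Divide time into epochs of $n$ rounds. Play arbitrarily in the first two. We describe the play in epoch $k+2$ and show that its expected loss per round is $O(\Lambda^{3/2}v^{3/4})$.

\textbf{Step 1: estimate the noise level from epoch $k$.} Let $\mu^*$ be the outcome law in the first round of epoch $k$. Almost surely, every $\mu_t$ in epochs $k$, $k+1$ and $k+2$ is within $3vn\le12/n$ of $\mu^*$. For each class $y$, let $b_y=1-\mu^*(y)$, and let $\hat b_y$ be the fraction of outcomes in epoch $k$ that differ from $y$. Given the past, $n\hat b_y$ is stochastically between two binomials with success probabilities $b_y\pm4/n$, truncated to $[0,1]$. By Chernoff bounds, with probability at least $1-v$,
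\begin{equation}
b_y/2-O(\Lambda/n)\le\hat b_y\le2b_y+O(\Lambda/n)\qquad\text{for all }y.
\label{eq:good}
\end{equation}
Failure of \eqref{eq:good} contributes at most $v$ per round. From now on, condition on a history up to the end of epoch $k$ on which it holds.

Let $y^*$ minimize $\hat b_y$ and put $a=\min\{1,\ 2\hat b_{y^*}+C_1\Lambda/n\}$. For suitable absolute constants $C_1$ and $C_2$, \eqref{eq:good} implies that throughout epochs $k+1$ and $k+2$,
\begin{equation}
\mu_t(y^*)\ge1-a,\qquad1-\|\mu_t\|_\infty\ge a/4-C_2\Lambda/n .
\label{eq:noise}
\end{equation}

\textbf{Step 2: rescale the game.} Let $\Delta'=\{(1-a)e_{y^*}+a\nu:\nu\in\Delta\}$. On $\Delta'$, each $\ell_i$ is within $a$ of $\ell_i(e_{y^*})$. Let $i^*$ minimize $\ell_i(e_{y^*})$. Any bet with $\ell_i(e_{y^*})>\ell_{i^*}(e_{y^*})+2a$ is worse than $i^*$ on all of $\Delta'$. Move the $\theta$-weight of all such bets to $i^*$ and call the result $\theta'$. Then $\sum_i\theta'_i\ell_i\le0$ on $\Delta'$, and any two bets in the support of $\theta'$ differ by at most $4a$ on $\Delta'$. For these bets define $z_i\in[-4,4]^K$ by
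\[
a\ip{z_i}\nu=\Big(\ell_i-\sum_j\theta'_j\ell_j\Big)\big((1-a)e_{y^*}+a\nu\big),\qquad\nu\in\Delta .
\]
By \eqref{eq:noise}, we can write $\mu_t=(1-a)e_{y^*}+a\nu_t$ with $\nu_t\in\Delta$. Thus
\begin{equation}
\sum_i\theta'_iz_i=0,\qquad\ell_i(\mu_t)\le a\ip{z_i}{\nu_t},\qquad\tv(\nu_t,\nu_{t+1})\le v/a .
\label{eq:rescaled}
\end{equation}

\textbf{Step 3: build a codebook.} Let $r$ be the least integer with $2^r\ge32n\log(8K)/v^2$, so $r=O(\Lambda)$. For any $m\le n$ there are $2^r$ sequences of $m$ bets, indexed by $\mathbb F_2^r$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item in every sequence, all partial sums of the $z_i$ have sup-norm at most $B$, where $1\le B=O(\sqrt{m\Lambda})$;
\item the complete sums $Z(\varphi)$, $\varphi\in\mathbb F_2^r$, have an average of sup-norm at most $v$.
\end{enumerate}
Indeed, draw all entries independently from $\theta'$. By Hoeffding's inequality and a union bound, (i) fails with probability at most $\frac14$ for $B=4\sqrt{2m\log(8\cdot2^rmK)}$. Likewise, the average in (ii) exceeds $4\sqrt{2m\log(8K)/2^r}\le v$ with probability at most $\frac14$. The player fixes one such codebook for each value of $(y^*,a,m)$.

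Choose an absolute constant $C_3$ so large that $C_3\Lambda\ge8(r+2\log K)$ and $2^{r/2}e^{-C_3\Lambda/32}\le v$. Let $C_4=\max\{8C_2,2C_3\}$.

\textbf{Step 4: the quiet case, $a\le C_4\Lambda/n$.} Play any one codeword of length $m=n$. By \eqref{eq:abel} and \eqref{eq:rescaled}, the expected loss in the epoch is at most $aB+2Bvn=O(B\Lambda/n)$. Per round this is $O(\Lambda^{3/2}n^{-3/2})=O(\Lambda^{3/2}v^{3/4})$.

\textbf{Step 5: the noisy case, $a>C_4\Lambda/n$.} Now \eqref{eq:noise} gives $1-\|\mu_t\|_\infty\ge a/8$. Let $m$ be the power of two in $[C_3\Lambda/a,\,2C_3\Lambda/a)$. Then $m\le n$, so $m$ divides $n$. Split the epoch into blocks of $m$ rounds. In each block, hash the $m$ preceding outcomes to $\Phi$ using Lemma~\ref{lem:hash}, and play codeword $\Phi$.

The hashed outcomes all come after epoch $k$. Condition on the history just before them. Let $\mu^0$ be the law of the first one, and $\nu^0$ its rescaled version. By a step-by-step coupling, the joint law of the $m$ outcomes is within $vm^2$ of i.i.d.\ draws from $\mu^0$. By Lemma~\ref{lem:hash} and the choice of $C_3$, the law of $\Phi$ is then within $v+vm^2$ of uniform. Properties (i) and (ii) give
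\[
\E\ip{Z(\Phi)}{\nu^0}\le v+2B(v+vm^2)\le5Bvm^2 .
\]
The last $\nu_t$ of the block is within $2mv/a$ of $\nu^0$. By \eqref{eq:abel} and \eqref{eq:rescaled}, the expected loss in the block is at most
\[
a\,\E\ip{Z(\Phi)}{\nu^0}+4Bvm+2Bvm\le(5am+6)Bvm=O(\Lambda Bvm).
\]
Per round this is $O(\Lambda^{3/2}\sqrt n\,v)=O(\Lambda^{3/2}v^{3/4})$.
\end{proof}

\subsection{The balancing forecaster}
Let $g_t$ and $R_t$ be the values used in step 1 of round $t$, and put $\omega_t=w(R_t)$ and $\rho_t=\rho(R_t)$. Let $c_t$ and $U_t$ be the pointers and accumulators after step 2, with $U_0=0$. All of these are determined before $(x_t,y_t)$ is drawn.

The updates preserve $g_t(0)\ge0\ge g_t(1)$, so $F_t(x,0)\ge0\ge F_t(x,1)$. Step 2(a) therefore stays on the grid and ends with
\[
F_t(x,c_t(x))\ge-\epsilon,\qquad F_t(x,c_t(x)+\epsilon)\le\epsilon .
\]
Between adjacent grid points, $F_t(x,\cdot)$ changes by at most $2+\omega_t\epsilon\le3$. Each increment of $U(x)$ is nonnegative when $U(x)\le0$ and nonpositive otherwise. Consequently,
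\begin{equation}
|F_t(x,\pi_t(x))|\le4,\qquad|U_t(x)-U_{t-1}(x)|\le4,\qquad|U_t(x)|\le4 .
\label{eq:bounded}
\end{equation}
We measure the movement of $F_t$ near zero by
\[
\delta_t:=\max_x\sum_{p\in D}\big|\clip_\epsilon F_{t+1}(x,p)-\clip_\epsilon F_t(x,p)\big| .
\]

\begin{lemma}[Balancing replaces hedging]
\label{lem:balance}
For every source,
\[
\E\sum_{t=1}^TF_t(x_t,p_t)(y_t-p_t)\le12\,\bar vT+5\epsilon T+8+2\,\E\sum_{t<T}\delta_t .
\]
\end{lemma}
\begin{proof}
Write $P[f]$ for the integral of $f(x,y)$ under $P$, and let $V=\sum_{t<T}\tv(P_t,P_{t+1})$. The increment $U_t(x)-U_{t-1}(x)$ is within $\epsilon$ of $F_t(x,\pi_t(x))$, and $c_t(x)$ is within $\epsilon$ of $\pi_t(x)$. By \eqref{eq:bounded}, the left side of the lemma is at most $5\epsilon T+\E S$, where
\[
S:=\sum_{t=1}^TP_t\big[(U_t-U_{t-1})(y-c_t)\big].
\]
On every path, summation by parts gives
\begin{align}
S&=P_T[U_T(y-c_T)]+\sum_{t<T}(P_t-P_{t+1})[U_t(y-c_{t+1})]+\sum_{t<T}P_t[U_t(c_{t+1}-c_t)]\notag\\
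&\le4+8V+4\sum_{t<T}P_t\big[|c_{t+1}-c_t|\big].
\label{eq:S}
\end{align}

It remains to bound the travel of the pointers. Fix $x$ and an interior grid point $p$. The pointer moves from $p-\epsilon$ to $p$ only when $F_t(x,p)>\epsilon$, and back only when $F_t(x,p)<-\epsilon$. These two kinds of moves alternate. Between consecutive ones, $\clip_\epsilon F_t(x,p)$ changes by $2\epsilon$. Each move has length $\epsilon$, and there are fewer than $1/\epsilon$ interior points. So for all $s\le t<T$,
\[
\sum_{j=s}^t|c_{j+1}(x)-c_j(x)|\le1+\frac12\sum_{j=s}^t\delta_j .
\]
This bound is for a fixed $x$, whereas \eqref{eq:S} integrates against a changing law. To pass between them, define $Q_1=0$ and
\[
Q_{t+1}(x)=\big(Q_t(x)+|c_{t+1}(x)-c_t(x)|-\delta_t/2\big)_+ .
\]
The previous display shows that $0\le Q_t\le1$. A second summation by parts gives
\[
\sum_{t<T}P_t\big[|c_{t+1}-c_t|\big]\le\frac12\sum_{t<T}\delta_t+\sum_{t<T}P_t[Q_{t+1}-Q_t]\le\frac12\sum_{t<T}\delta_t+1+V .
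\]
Substitute this in \eqref{eq:S} and use $\E V=\bar vT$.
\end{proof}

Let $\lambda_t=(q_t(x_t)-p_t)(y_t-p_t)$, so that $R_{t+1}=R_t-\lambda_t$.

\begin{lemma}[Properties of the weight schedule]
\label{lem:weight}
If $N\ge12$, then on every data sequence,
\begin{align}
\delta_t&\le O(\epsilon)+7N\max_x|q_{t+1}(x)-q_t(x)|,\label{eq:delta}\\
\sum_{t=1}^T\omega_t\lambda_t&\ge(N-1)\Big(\sum_{t=1}^T\lambda_t\Big)_+-2N^2-54\epsilon T.\label{eq:omega}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:bounded} and $|g_t|\le1$, we have $(1+\omega_t)|q_t(x_t)-p_t|\le6$. Hence
\[
|\lambda_t|\le6\rho_t\le\tfrac12\big(1+(R_t)_+\big).
\]
For $R$ between $R_t$ and $R_{t+1}$, it follows that $\rho(R)$ is within a factor $\sqrt2$ of $\rho_t$. The function $w$ is Lipschitz, with $|w'|\le\epsilon^2/(2\rho^3)$ almost everywhere. So for such $R$,
\begin{equation}
|w(R)-\omega_t|\le9\epsilon^2/\rho_t^2 .
\label{eq:wmove}
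\end{equation}

For \eqref{eq:delta}, define $h(\omega,q)\in\Real^D$ by $h_p=\clip_2(\omega(q-p))$. Since $|g_t|\le1$,
\[
\clip_\epsilon F_t(x,p)=\clip_\epsilon\big(g_t(p)+h_p(\omega_t,q_t(x))\big).
\]
Put $\rho=1/(1+\omega)\ge\epsilon$. A coordinate of $h$ is unclipped only if $|q-p|\le3\rho$, and at most $7\rho N$ grid points qualify. Thus $\|\partial_qh\|_1\le7N$ and $\|\partial_\omega h\|_1\le21\rho^2N$ wherever these derivatives exist. By \eqref{eq:wmove}, changing $\omega_t$ to $\omega_{t+1}$ moves $h$ by at most $42\rho_t^2N\cdot9\epsilon^2/\rho_t^2=O(\epsilon)$ in $\ell_1$. Together with $\|g_{t+1}-g_t\|_1\le\epsilon$, this proves \eqref{eq:delta}.

For \eqref{eq:omega}, let $W(R)=\int_0^Rw$. By \eqref{eq:wmove}, $|\lambda_t|\le6\rho_t$ and $\rho_t\ge\epsilon$,
\[
W(R_{t+1})-W(R_t)\ge-\omega_t\lambda_t-54\epsilon .
\]
Summing gives $\sum_t\omega_t\lambda_t\ge-W(R_{T+1})-54\epsilon T$, where $R_{T+1}=-\sum_t\lambda_t$. Finally, $W(R)=(N-1)R$ for $R\le0$, and $W(R)\le\int_0^{N^2-1}N(1+s)^{-1/2}\,ds\le2N^2$ for $R\ge0$.
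\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\ce\le1$ and $\ex\le1$, we may assume $N\ge12$. Applying \eqref{eq:oga} on $[-1,1]^D$ with $\eta=\epsilon$ gives
\[
T\cdot\ce\le\sum_tg_t(p_t)(y_t-p_t)+\frac{N(N+1)}2+\frac{\epsilon T}2 .
\]
Also $(y_t-p_t)^2-(y_t-q_t(x_t))^2=2\lambda_t-(q_t(x_t)-p_t)^2$, so $T\cdot\ex\le2(\sum_t\lambda_t)_+$. By definition,
\[
F_t(x_t,p_t)(y_t-p_t)=g_t(p_t)(y_t-p_t)+\omega_t\lambda_t .
\]
Combining these facts with \eqref{eq:omega}, on every data sequence,
\begin{equation}
\ce+\frac{N-1}2\,\ex\le\frac1T\sum_tF_t(x_t,p_t)(y_t-p_t)+O(T^{-1/3}).
\label{eq:master}
\end{equation}
By \eqref{eq:bounded}, the right side is $O(1)$, which gives $\ex=O(T^{-1/3})$. By Lemma~\ref{lem:balance} and \eqref{eq:delta}, its expectation is at most $12\bar v+O(T^{-1/3}+LT^{-2/3})$. This gives the other two bounds.

For the running time, each pointer makes at most $N(2+\frac12\sum_t\delta_t)$ moves. By \eqref{eq:delta}, the expectation of this is $O(T+T^{2/3}L)$.
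\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorems~\ref{thm:formula} and \ref{thm:binary}, $\kappa_T(\Dcal_v)\ge v/2$, whichever fixed expert is supplied. It remains to force $\Omega(T^{-1/3})$ with an i.i.d.\ source.

Let $x_t$ be uniform on $\{1,\ldots,N\}$, let $q(j)=\frac14+\frac j{2N}$, and let $y_t\sim\text{Bernoulli}(q(x_t))$. Put $\xi_t=y_t-q(x_t)$ and
\[
A:=\E\sum_t(p_t-q(x_t))^2=T\,\E[\bs(p)-\bs(q)]\le T\,\E[\ex].
\]
Let $j_t$ be the least index $j$ minimizing $|p_t-q(j)|$. If $j_t\ne x_t$, then $|p_t-q(x_t)|\ge1/(4N)$. The expected number of such rounds is therefore at most $16N^2A$. The martingale sums $M_j=\sum_t(\ind{j_t=j}-\ind{x_t=j})\xi_t$ thus satisfy $\sum_j\E M_j^2\le8N^2A$. Grouping the forecasts by $j_t$ gives
\[
T\cdot\ce\ge\sum_j\Big|\sum_{t:x_t=j}\xi_t\Big|-\sum_j|M_j|-\sum_t|p_t-q(x_t)| .
\]
Each inner sum $X=\sum_t\ind{x_t=j}\xi_t$ has i.i.d.\ centered bounded terms and variance $\Theta(T/N)$. Since $T\ge N$, its fourth moment is $O((T/N)^2)$. H\"older's inequality then gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}=\Omega(\sqrt{T/N})$. By Cauchy--Schwarz,
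\[
T\,\E[\ce]\ge\Omega(\sqrt{NT})-\sqrt{8N^3A}-\sqrt{TA}=\Omega(T^{2/3})-O(\sqrt{TA}).
\]
So either $\E[\ce]=\Omega(T^{-1/3})$, or $A=\Omega(T^{1/3})$ and hence $T^{1/3}\,\E[\ex]=\Omega(T^{-1/3})$.
\end{proof}

\end{document}
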